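# A Half-Step Law for the Variable and the Multiplier in the SQP BFGS and DFP Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the errors $e_k=x_k-x_*$ and $\mu_k=\lambda_k-\lambda_*$ in the SQP BFGS and DFP methods with unit steps. The problem has $n$ variables and $m\le n-2$ equality constraints, and the Hessian $A_*$ of the Lagrangian is positive definite. For quadratic programs and almost all feasible starting data, we show that the errors interlace: $\mu_{k+1}=o(|e_k|)$, but $e_k=o(|\mu_k|)$. If also $n\le 2m+1$, the BFGS iterates obey an exact identity $e_k^TA_*e_{k+1}=\mu_{k+1}^TW\mu_{k+1}$ with a constant matrix $W$, and the DFP iterates obey a similar one.

For nonlinear problems with $n\le 2m+1$ and generic starts sufficiently near the solution, we prove interlacing and an asymptotic form of the identity under a lower bound on the inner products of consecutive steps. When $n-m=2$ we prove this bound as well. In that case $|\mu_{k+1}|$ is comparable to the geometric mean of $|e_k|$ and $|e_{k+1}|$, and $|\mu_k|/|e_k|$ grows at least like $2^{k/2}$.

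**Key words:** SQP method, secant update, Lagrange multiplier, superlinear convergence

# 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. Its Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^Th(x)$. We apply the following algorithm.

ALGORITHM (SQP Secant Method): Given $x_0$ and $B_0$, for $k=0,1,\dots$ solve

$$B_ks_k+\nabla_x\ell(x_k,\lambda_{k+1})=0,\qquad h(x_k)+\nabla h(x_k)^Ts_k=0 \tag{1.2}$$

for $s_k$ and $\lambda_{k+1}$. Set $x_{k+1}=x_k+s_k$ and $y_k=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1})$. Obtain $B_{k+1}$ from $(B,s,y)=(B_k,s_k,y_k)$ by one of the formulas

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}\qquad\text{(BFGS)},$$

$$B_+=\Big(I-\frac{ys^T}{y^Ts}\Big)B\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts}\qquad\text{(DFP)}.$$

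The same formula is used at every iteration.

Let $x_*$ be a solution with multiplier $\lambda_*$, and assume that $A_*=\nabla_x^2\ell(x_*,\lambda_*)$ is positive definite. We write $e_k=x_k-x_*$ and $\mu_k=\lambda_k-\lambda_*$. On $\mathbb R^n$ we use the inner product $\langle a,b\rangle=a^TA_*b$ and its norm. The notation $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants for all large $k$.

Local $q$-superlinear convergence of the pair $(x,\lambda)$ goes back to Han (1977), Tapia (1977) and Glad (1979). The corresponding result for $x$ is due to Boggs, Tolle and Wang (1982) and to Fontecilla, Steihaug and Tapia (1987). The latter work also gives

$$\mu_{k+1}=o(|e_k|); \tag{1.3}$$

see Theorem 3.3 of Chiang and Tapia (1989). This compares the multiplier with the *previous* variable. It does not say which output of a single subproblem, $x_k$ or $\lambda_k$, is the more accurate.

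Chiang and Tapia discuss two hypotheses that bear on this point. The first is

$$|x_{k+1}-x_k|\ge c\,|\lambda_{k+1}-\lambda_k|\quad\text{for some } c>0 \text{ and all large } k. \tag{1.4}$$

Gill, Murray, Saunders and Wright (1986) had used it to show that their line search eventually accepts unit steps. The second is

$$e_k=o(|\mu_k|). \tag{1.5}$$

Chiang and Tapia observe that the two exclude each other, and they regard both as restrictive. The relative size of the two steps also governs the primal rate of stabilized SQP, as Wu, Wang and Hu (2026) have recently shown. We know of no work that determines this relative size for the BFGS or DFP method.

We therefore ask which of (1.4) and (1.5) these methods actually satisfy, and by what margin. We say that the errors *interlace* if (1.3) and (1.5) both hold, so that the merged sequence

$$|e_0|,\ |\mu_1|,\ |e_1|,\ |\mu_2|,\ |e_2|,\dots$$

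tends to zero $q$-superlinearly. We prove interlacing in three settings, each with $n-m\ge2$.

1. *Quadratic programs.* The errors interlace for almost all feasible starting data. If $n\le2m+1$, an exact identity equates a product of consecutive errors in $x$ with a fixed quadratic form in $\mu_{k+1}$.
2. *Nonlinear problems with $n\le 2m+1$.* For generic starts sufficiently near $x_*$, interlacing and an asymptotic form of the identity hold, provided that $|\langle s_k,s_{k+1}\rangle|\ge|s_k|^{9/4}$ for all $k\ge1$.
3. *Nonlinear problems with $n-m=2$.* For generic starts sufficiently near $x_*$, that proviso holds automatically, and
$$|\mu_{k+1}|\asymp\big(|e_k|\,|e_{k+1}|\big)^{1/2}.$$

The last relation explains our title. On a logarithmic scale the multiplier is half an iteration behind the variable.

Several of our tools come from unconstrained optimization. The description of the updates on a quadratic by projections is classical; see Broyden (1970), and Ge and Powell (1983). Powell (1986) analyzed unit steps on quadratics in two variables, and Section 5 uses a recursion of the same kind. Determinants were used as potentials by Byrd and Nocedal (1989). The regularized determinant in Lemma 2.2 follows a device from online learning; see Abbasi-Yadkori, Pál and Szepesvári (2011). These works do not consider the multiplier.

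Section 2 gives our assumptions and two lemmas. Sections 3, 4 and 5 treat the three settings in turn. Section 6 contains concluding remarks and states what is left open.

# 2 Preliminaries

The following assumptions are in force throughout.

- A1. The functions $f$ and $h$ are twice continuously differentiable near $x_*$, and their second derivatives are Lipschitz continuous at $x_*$.
- A2. The matrix $\nabla h(x_*)$ has rank $m\ge1$, and the number of degrees of freedom $d=n-m$ is at least 2.
- A3. The matrices $A_*$ and $B_0$ are symmetric and positive definite.

We first record what interlacing implies. Let $\lambda^{LS}(x)=-(\nabla h(x)^T\nabla h(x))^{-1}\nabla h(x)^T\nabla f(x)$ be the least-squares estimate of the multiplier; see Gill and Murray (1979).

**Proposition 2.1** *If the errors interlace, then*

(i) *$\{x_k\}$ and $\{\lambda_k\}$ both converge $q$-superlinearly;*

(ii) *$|x_{k+1}-x_k|/|\lambda_{k+1}-\lambda_k|\to0$, so that (1.4) fails;*

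(iii) *$\lambda^{LS}(x_k)-\lambda_*=o(|\lambda_k-\lambda_*|)$.*

*Proof.* Combining (1.3) and (1.5) gives (i). By (i), the ratio in (ii) is asymptotic to $|e_k|/|\mu_k|$. Finally, $\lambda^{LS}$ is Lipschitz continuous near $x_*$ and $\lambda^{LS}(x_*)=\lambda_*$. $\square$

Replacing $f$ by $f+\lambda_*^Th$ only shifts the multipliers. The algorithm is also invariant under affine changes of $x$ and invertible linear changes of $h$. We may therefore assume that

$$x_*=0,\qquad\lambda_*=0,\qquad A_*=I,\qquad\nabla h(x_*)=N:=\begin{pmatrix}0\\ I\end{pmatrix}.$$

Then $e_k=x_k$ and $\mu_k=\lambda_k$, and we use Euclidean norms. Split vectors into a tangential part in $\mathbb R^d$ and a normal part in $\mathbb R^m$:

$$x_k=(t_k,v_k),\qquad s_k=(\sigma_k,\nu_k),\qquad B_k=\begin{pmatrix}G_k&M_k^T\\ M_k&D_k\end{pmatrix}.$$

When $\sigma_k\ne0$, put $u_k=\sigma_k/|\sigma_k|$ and $P_k=I-u_ku_k^T$. To treat the two updates together, define

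$$\begin{array}{llll}
\text{BFGS:}&F_k=I-G_k^{-1},&K_k=M_kG_k^{-1},&w_k=t_k;\\
\text{DFP:}&F_k=G_k-I,&K_k=M_k,&w_k=-\sigma_k.
\end{array}$$

In these coordinates every quadratic program satisfying A2 and A3 becomes the *model problem*

$$\text{minimize }\tfrac12|x|^2\quad\text{subject to } v=0. \tag{2.1}$$

**Lemma 2.1** *For problem (2.1), let $x_k\neq0$ be feasible. Then $x_{k+1}$ is feasible, $G_k\sigma_k=-t_k$, and*

$$t_{k+1}=F_kw_k,\quad\lambda_{k+1}=K_kw_k,\quad F_{k+1}=P_kF_kP_k,\quad K_{k+1}=K_kP_k. \tag{2.2}$$

*Proof.* We omit the index $k$. Equations (1.2) read $\nu=0$, $G\sigma=-t$ and $\lambda_+=-M\sigma$. This gives the first two formulas, and also $y=s=(\sigma,0)$.

The DFP update gives $G_+=PGP+uu^T$ and $M_+=MP$, as required. The BFGS update gives

$$G_+^{-1}=PG^{-1}P+uu^T,\qquad M_+=MJ,\qquad J=I-\frac{uu^TG}{u^TGu}.$$

Since $Ju=0$, we have $JG_+^{-1}=JG^{-1}P=G^{-1}P$. Hence $M_+G_+^{-1}=MG^{-1}P$. $\square$

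Thus the block that produces the error in $x$ is projected on both sides, while the block that produces the error in $\lambda$ is projected on one side only. The next lemma measures the effect of the extra projection.

**Lemma 2.2** *Let $\{u_k\}$ be any unit vectors in $\mathbb R^d$. Put $\Pi_0=I$ and $\Pi_{k+1}=\Pi_k(I-u_ku_k^T)$. Then*

$$\sum_k|\Pi_ku_k|^2\le d. \tag{2.3}$$

*Suppose further that, for large $k$, vectors $\omega_k$ are given with $\Pi_k^T\omega_k\ne0$, and that $a_k=\Pi_k^T\omega_k/|\Pi_k^T\omega_k|$ satisfies $a_k+u_{k+1}\to0$. Then the numbers $\beta_k=|\Pi_k^T\omega_k|/|\omega_k|$ satisfy $\sum_k\beta_k^\alpha<\infty$ for every $\alpha>0$.*

*Proof.* We have

$$\Pi_{k+1}\Pi_{k+1}^T=\Pi_k\Pi_k^T-(\Pi_ku_k)(\Pi_ku_k)^T. \tag{2.4}$$

Taking traces gives (2.3).

Fix $\delta\in(0,1)$ and set

$$\eta=(\delta/100)^2,\qquad R_k=\eta(\eta I+\Pi_k^T\Pi_k)^{-1},\qquad\chi_k=u_k^TR_ku_k.$$

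Then $0\prec R_k\preceq I$ and $\Pi_kR_k\Pi_k^T\preceq\eta I$. By (2.4) and the determinant formula for a rank-one change,

$$\det(\eta I+\Pi_{k+1}\Pi_{k+1}^T)=\chi_k\det(\eta I+\Pi_k\Pi_k^T).$$

These determinants lie in $[\eta^d,(1+\eta)^d]$. Therefore $\prod_k\chi_k\ge(\eta/2)^d$.

Choose $k_0$, independently of $\delta$, so that $|a_k+u_{k+1}|\le0.01$ for $k\ge k_0$. Suppose that $k\ge k_0$ and $\beta_k\ge\delta$. Since $P_k\Pi_k^T=\Pi_{k+1}^T$, both $|R_k^{1/2}a_k|$ and $|R_{k+1}^{1/2}P_ka_k|$ are at most $\sqrt\eta/\beta_k\le0.01$.

Put $c=|u_k^Ta_k|$. Decomposing $u_k$ along $a_k$, and then $a_k$ along $u_k$, we obtain

$$\chi_k^{1/2}\le\sqrt{1-c^2}+0.01,\qquad\chi_{k+1}^{1/2}\le|R_{k+1}^{1/2}a_k|+0.01\le c+0.02.$$

One of these bounds is less than $3/4$, so $\chi_k\chi_{k+1}\le9/16$. The number $j$ of such indices therefore satisfies $(9/16)^j\ge(\eta/2)^{2d}$.

It follows that at most $C(1+\log(1/\delta))$ of the $\beta_k$ are as large as $\delta$, with $C$ independent of $\delta$. Since $\beta_k\le1$, summing over $\delta=2^{-1},2^{-2},\dots$ completes the proof. $\square$

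# 3 An Identity for Quadratic Programs and Its Consequences

In this section $f$ is quadratic, $h$ is affine, and $x_0\ne x_*$ is feasible. Put $\Pi_0=I$, $\Pi_k=P_0\cdots P_{k-1}$ and $z_k=\Pi_kw_k$. Lemma 2.1 gives $F_k=\Pi_k^TF_0\Pi_k$ and $K_k=K_0\Pi_k$. Hence

$$\lambda_{k+1}=K_0z_k,\qquad t_{k+1}=\Pi_k^TF_0z_k,\qquad w_k^Tt_{k+1}=z_k^TF_0z_k. \tag{3.1}$$

We denote the last quantity by $\mathcal I_k$. In the original coordinates,

$$\mathcal I_k=\langle e_k,e_{k+1}\rangle\quad\text{(BFGS)},\qquad\mathcal I_k=\langle e_k-e_{k+1},e_{k+1}\rangle\quad\text{(DFP)}.$$

Note that $F_0$ is definite exactly when $B_0-A_*$ is definite on the null space of the constraints.

**Theorem 3.1** *Suppose that $K_0$ is one-to-one on $V=u_0^\perp$. When $n\le2m+1$, this holds for almost every $B_0$. Then there is a symmetric matrix $W$, determined by the starting data, such that*

$$\mathcal I_k=\mu_{k+1}^TW\mu_{k+1} \tag{3.2}$$

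*for every $k\ge1$ with $x_k\ne x_*$. If $F_0$ is definite, then $W$ can be chosen definite.*

*Proof.* The space $V$ has dimension $d-1$ and depends only on $t_0$ and $G_0$. The condition $n\le 2m+1$ means $m\ge d-1$, and then almost every $m\times d$ matrix is one-to-one on $V$.

Choose a linear map $L:\mathbb R^m\to V$ with $LK_0z=z$ on $V$. For $k\ge1$ we have $z_k\in V$, so $z_k=L\lambda_{k+1}$. By (3.1), the matrix $W=L^TF_0L$ satisfies (3.2). If $F_0$ is definite, add to $W$ the orthogonal projection onto $(K_0V)^\perp$, with the sign of $F_0$. $\square$

**Example.** Apply the BFGS method to (2.1) with $n=3$, $m=1$, and

$$x_0=\begin{pmatrix}2\\4/3\\0\end{pmatrix},\qquad B_0=\begin{pmatrix}2&0&2\\0&4/3&0\\2&0&3\end{pmatrix}.$$

Then $x_k^Tx_{k+1}=\frac34\lambda_{k+1}^2$ for all $k\ge1$. For instance, $x_1=(1,\frac13,0)$, $x_2=(\frac18,-\frac18,0)$ and $\lambda_2=\frac13$.

We next allow any number of constraints. The following lemma will be used to exclude finite termination.

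**Lemma 3.1** *Suppose that $F_0$ is positive definite and that $t_0$ is not an eigenvector of $G_0$. Then, for all $k\ge0$, we have $t_{k+1}\ne0$ and $\ker F_{k+1}=\operatorname{span}\{u_k\}$, and the vectors $u_k$, $u_{k+1}$ are neither parallel nor orthogonal.*

*Proof.* The matrices $F_k$ and $G_k-I$ are positive semidefinite and have the same kernel. Also $t_{k+1}=-(G_k-I)\sigma_k$. The first two assertions are therefore true for $k=0$.

Suppose that they hold for $k$, and that the third holds for all smaller indices. Since $G_{k+1}\sigma_k=\sigma_k$,

$$\sigma_k^T\sigma_{k+1}=-\sigma_k^Tt_{k+1}=\sigma_k^T(G_k-I)\sigma_k>0.$$

If $\sigma_{k+1}$ were parallel to $\sigma_k$, so would be $t_{k+1}=-G_{k+1}\sigma_{k+1}$. For $k=0$ this would make $t_0$ an eigenvector of $G_0$. For $k\ge1$ it is impossible, because $t_{k+1}=F_kw_k$ is orthogonal to $u_{k-1}$ and $u_k$ is not. This proves the third assertion for $k$.

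Now $\sigma_{k+1}\notin\ker F_{k+1}$, so $t_{k+2}\neq0$. Since $u_k^Tu_{k+1}\ne0$, the matrix $F_{k+1}$ is positive definite on $u_{k+1}^\perp$. Hence $\ker F_{k+2}=\operatorname{span}\{u_{k+1}\}$. $\square$

**Theorem 3.2** *Consider a quadratic program satisfying A2 and A3. For almost every feasible $x_0$ and positive definite $B_0$, the iteration does not terminate, and*

(i) *the errors interlace;*

(ii) *$\sum_k(|e_k|/|\mu_k|)^\alpha<\infty$ for every $\alpha>0$;*

(iii) *if $F_0$ is definite, then for some $C$ and all large $k$,*
$$k^{-3}|\mathcal I_k|\le|\mu_{k+1}|^2\le C|\mathcal I_k|.$$

*Proof.* We parametrize $B_0$ by $G_0$, $K_0$ and the Schur complement $D_0-M_0G_0^{-1}M_0^T$. The matrix $K_0$ then ranges over all $m\times d$ matrices. By Lemma 2.1, the sequences $\{t_k\}$ and $\{z_k\}$ depend only on $(t_0,G_0)$.

Each $t_k$ is a rational function of $(t_0,G_0)$, and by Lemma 3.1 it is not identically zero. Thus the iteration does not terminate for almost every $(t_0,G_0)$. Fix such a pair.

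The eigenvalues of $F_k$ lie in the convex hull of $0$ and the eigenvalues of $F_0$. Hence $\{G_k\}$ and $\{G_k^{-1}\}$ are bounded, and

$$|t_{k+1}|=|(G_k-I)\sigma_k|\le C|F_k\sigma_k|\le C'|\Pi_ku_k|\,|t_k|.$$

By (2.3), $t_{k+1}=o(|t_k|)$. Since $w_k+\sigma_k$ is either $t_{k+1}$ or $0$, it also follows that $z_k=o(|t_k|)$. This gives (1.3).

Moreover, $t_{k+1}/|t_{k+1}|+u_{k+1}\to0$. Lemma 2.2 therefore applies with $\omega_k=F_0z_k$, and

$$|t_{k+1}|\le|F_0|\,\beta_k|z_k|,\qquad\sum_k\beta_k^\alpha<\infty\quad(\alpha>0).$$

Give $K_0$ independent standard normal entries. This measure has the same null sets as Lebesgue measure. The first component of $\lambda_{k+1}/|z_k|=K_0z_k/|z_k|$ is a standard normal variable, so it has a finite moment of order $-\alpha$ for $0<\alpha<1$. For such $\alpha$,

$$\mathbb E\sum_k\Big(\frac{|t_{k+1}|}{|\lambda_{k+1}|}\Big)^\alpha\le C_\alpha\sum_k\beta_k^\alpha<\infty.$$

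Letting $\alpha$ run through a sequence tending to zero proves (ii) almost surely, and (i) follows.

Similarly, the event $|\lambda_{k+1}|^2<k^{-3}|F_0|\,|z_k|^2$ has probability $O(k^{-3/2})$. By the Borel–Cantelli lemma, almost surely it occurs only finitely often. Together with (3.1), this gives the lower bound in (iii). The upper bound follows from (3.1) and the definiteness of $F_0$. Fubini's theorem completes the proof. $\square$

The two-sided projection is essential here. Broyden's nonsymmetric update, applied to (2.1), gives $G_k-I=(G_0-I)\Pi_k$ and $M_k=M_0\Pi_k$. If $G_0-I$ is invertible, then $\lambda_{k+1}=M_0(G_0-I)^{-1}t_{k+1}$, and the multiplier does not lag.

# 4 Nonlinear Problems

We return to problem (1.1) and write $x_0=x_*+r\xi$ with $|\xi|=1$. The pair $(\xi,B_0)$ ranges over a compact set $\Omega$ on which $B_0$ is positive definite. We do not require $x_0$ to be feasible or $B_0$ to be close to $A_*$.

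The positive constants $c$, $C$, and those implied by $O(\cdot)$, depend only on the problem and on $\Omega$. The symbol $o(\cdot)$ refers to $k\to\infty$ for fixed starting data.

Our first lemma is a form of the bounded deterioration argument of Broyden, Dennis and Moré (1973). For unconstrained problems, bounds like (4.1) are due to Rodomanov and Nesterov (2022) and Jin and Mokhtari (2023).

**Lemma 4.1** *For all sufficiently small $r$, the iteration is well defined until it reaches $x_*$, if it ever does. The eigenvalues of $B_k$ lie in $[c,C]$, we have $c|x_k|\le|s_k|\le C|x_k|$, and*

$$\sum_k\frac{|x_{k+1}|^2}{|x_k|^2}\le C,\qquad|x_{k+j}|\le(C/j)^{j/2}|x_k|\quad(j\ge1). \tag{4.1}$$

*Moreover,*

$$\begin{gathered}B_ks_k+x_k+N\lambda_{k+1}=O(|x_k|^2),\\ v_{k+1}=O(|x_k|^2),\qquad y_k=s_k+O(|x_k|^2).\end{gathered} \tag{4.2}$$

*Proof.* Choose $b>1$ so that the eigenvalues of $B_0$ lie in $[1/b,b]$ on $\Omega$. Suppose that, up to the current index, the iterates are small and the eigenvalues of $B_k$ lie in $[1/(2b),2b]$.

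The matrix of the linear system (1.2) then has a bounded inverse. Hence $|s_k|+|\lambda_{k+1}|\le C|x_k|$. Taylor expansion gives (4.2), and the first two relations in (4.2) give $|x_k|\le C|s_k|$.

Put $E_k=I-B_k^{-1}$ for BFGS and $E_k=B_k-I$ for DFP. Let $Q_k=I-s_ks_k^T/|s_k|^2$ and $\epsilon_k=|E_ks_k|/|s_k|$. Both updates are smooth near $y=s\ne0$, and both are unchanged when $s$ and $y$ are scaled together. Hence

$$E_{k+1}=Q_kE_kQ_k+O(|x_k|). \tag{4.3}$$

In the Frobenius norm, $\|Q_kE_kQ_k\|_F^2\le\|E_k\|_F^2-\epsilon_k^2$. Therefore $\sum\epsilon_k^2\le C$ as long as $\sum|x_k|\le1$. By (4.2),

$$|x_{k+1}|\le C(\epsilon_k+|x_k|)|x_k|.$$

This gives the first part of (4.1). The inequality between the arithmetic and geometric means gives the second.

Consequently $\sum|x_k|\le Cr$. By (4.3), the eigenvalues of $E_{k+1}$ are within $Cr$ of the convex hull of $0$ and the eigenvalues of $E_0$. For small $r$ this closes the induction. $\square$

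**Lemma 4.2** *Let $k\ge1$, and suppose that $\rho_k=|x_{k-1}|^2/|x_k|$ is sufficiently small. Then $v_k$ and $\nu_k$ are $O(\rho_k|x_k|)$, and*

$$\begin{gathered}
G_k\sigma_k=-t_k+O(\rho_k|x_k|),\\
x_{k+1}=(F_kw_k,0)+O(\rho_k|x_k|),\qquad\lambda_{k+1}=K_kw_k+O(\rho_k|x_k|),\\
F_{k+1}=P_kF_kP_k+O(\rho_k),\qquad K_{k+1}=K_kP_k+O(\rho_k).
\end{gathered}$$

*Proof.* Since $|x_k|\le C|x_{k-1}|$, the vectors $v_k$, $v_{k+1}$ and the remainders in (4.2) are all $O(|x_{k-1}|^2)=O(\rho_k|x_k|)$. The formulas for the step and the multiplier follow as in Lemma 2.1.

Both $s_k$ and $y_k$ differ from $(\sigma_k,0)$ by $O(\rho_k|\sigma_k|)$. Thus $B_{k+1}$ is within $O(\rho_k)$ of the update computed in that lemma. $\square$

We now specify the generic starting data. Run the algorithm on the model problem (2.1) from $(\xi,B_0)$, and mark the resulting quantities with bars. The point $\bar x_1$ is feasible. We call $(\xi,B_0)$ *regular* if $\bar x_1\ne0$ and $\bar K_2$ has rank $d-1$.

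If $n\le2m+1$, the regular pairs form an open set of full measure. Indeed, regularity is the nonvanishing of rational functions, so one example is enough. Take the feasible data of Lemma 3.1, with $K_0$ one-to-one on $u_0^\perp$. Then $\bar K_2=K_0P_0P_1$ has rank $d-1$.

By (4.2) and the continuity of the updates, $x_j/r\to\bar x_j$, $s_j/r\to\bar s_j$ and $B_j\to\bar B_j$ for $j\le2$ as $r\to0$. The convergence is uniform on compact sets of regular pairs.

**Theorem 4.1** *Let $n\le 2m+1$, and let $\Omega$ be a compact set of regular pairs. There is an $r_0>0$ with the following property. If $(\xi,B_0)\in\Omega$, $0<r\le r_0$, and*

$$|\langle s_k,s_{k+1}\rangle|\ge|s_k|^{9/4}\quad\text{for all }k\ge1, \tag{4.4}$$

*then*

(i) *the errors interlace;*

(ii) *there is a symmetric matrix $W$, independent of $k$, such that*
$$\langle e_k,e_{k+1}\rangle=\mu_{k+1}^TW\mu_{k+1}+o(|\mu_{k+1}|^2);$$

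(iii) *if $\bar F_2$ is definite on $\bar u_1^\perp$ for all pairs in $\Omega$, then $|\mu_{k+1}|^2\asymp|\langle e_k,e_{k+1}\rangle|$.*

The hypothesis of (iii) holds if $B_0-A_*$ is definite and $\xi$ is not tangent to the constraints. In that case $\bar B_1-I$ is semidefinite, and its kernel is spanned by the nontangential vector $\bar s_0$. Hence $\bar F_1$ is definite.

*Proof.* We show that the representation (3.1) survives, with convergent sequences in place of $F_0$ and $K_0$.

*Step 1: the size of the perturbations.* By (4.4), and by regularity when $k=0$,

$$|x_{k+1}|\ge c|x_k|^{5/4}\qquad(k\ge0). \tag{4.5}$$

For $k\ge2$ put $\tau_k=|x_{k-2}|^{3/4}$. Then

$$\rho_{k-1}+\rho_k\le C\tau_k,\qquad\tau_k\le C|x_k|^{12/25}. \tag{4.6}$$

Also $\nu_k^T\nu_{k+1}=O(|x_{k-1}|^2|x_k|^2)=O(|x_k|^{18/5})$. For small $r$, therefore,

$$|\sigma_k^T\sigma_{k+1}|\ge c|x_k|^{9/4}\qquad(k\ge1). \tag{4.7}$$

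*Step 2: the representation.* For $k\ge2$ let $\Pi_k=P_1\cdots P_{k-1}$ and $z_k=\Pi_kw_k$, and let $V=u_1^\perp$. By (4.7), $\Pi_k$ has range $V$ and kernel $\operatorname{span}\{u_{k-1}\}$. Its pseudoinverse satisfies $\Pi_k^+\Pi_k=P_{k-1}$ and $\Pi_k\Pi_k^+=P_1$. Define

$$\kappa_k=|\Pi_k^+|\ge1,\qquad S_k=(\Pi_k^+)^TF_k\Pi_k^+,\qquad T_k=K_k\Pi_k^+.$$

Lemma 4.2 at index $k-1$ gives $F_k=\Pi_k^TS_k\Pi_k+O(\tau_k)$ and $K_k=T_k\Pi_k+O(\tau_k)$. The same lemma at index $k$ then gives

$$x_{k+1}=(\Pi_k^TS_kz_k,0)+O(\tau_k|x_k|),\qquad\lambda_{k+1}=T_kz_k+O(\tau_k|x_k|), \tag{4.8}$$

$$|S_{k+1}-S_k|+|T_{k+1}-T_k|\le C\tau_k\kappa_{k+1}^2. \tag{4.9}$$

*Step 3: a bound for $\kappa_k$.* Let $\zeta\in V$ and $b=\Pi_k^+\zeta$, so that $b\perp\sigma_{k-1}$. The vector

$$b'=b-\frac{b^T\sigma_k}{\sigma_{k-1}^T\sigma_k}\,\sigma_{k-1}$$

is orthogonal to $\sigma_k$ and satisfies $\Pi_{k+1}b'=\zeta$. Hence $b'=\Pi_{k+1}^+\zeta$. Using (4.7), we obtain

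$$\kappa_{k+1}^2\le\kappa_k^2+C\,|(\Pi_k^+)^T\sigma_k|^2\,|x_{k-1}|^{-5/2}. \tag{4.10}$$

We prove by induction on $k$ that

$$|S_j|\le|S_2|+1\quad(2\le j\le k),\qquad\tau_{j-1}\kappa_j^2\le1\quad(3\le j\le k). \tag{4.11}$$

This is trivial for $k=2$. Assume it for $k$, and let $3\le j\le k$. The range of $\Pi_j^+$ is $u_{j-1}^\perp$, so $\Pi_{j-1}\Pi_j^+=\Pi_j\Pi_j^+=P_1$. Applying (4.8) to both terms of $\sigma_j=t_{j+1}-t_j$ gives

$$(\Pi_j^+)^T\sigma_j=S_jz_j-S_{j-1}z_{j-1}+O(\kappa_j\tau_{j-1}|x_{j-1}|)=O(|x_{j-1}|).$$

The final bound also holds for $j=2$, since $\kappa_2=1$. By (4.10) and (4.1),

$$\kappa_{j+1}^2\le1+C\sum_{i=1}^{j-1}|x_i|^{-1/2}\le C'|x_{j-1}|^{-1/2}\qquad(2\le j\le k).$$

Now (4.5) gives

$$\tau_j\kappa_{j+1}^2\le C|x_{j-2}|^{3/4-5/8}=C|x_{j-2}|^{1/8}.$$

By (4.1) these terms sum to at most $Cr^{1/8}$, with $C$ independent of $k$. For small $r$, (4.9) therefore yields (4.11) for $k+1$.

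It follows that $S_k\to S$ and $T_k\to T$, where

$$|S-S_2|+|T-T_2|\le Cr^{1/8}.$$

As $r\to0$ we have $u_1\to\bar u_1$, $S_2\to\bar F_2$ and $T_2\to\bar K_2$, uniformly on $\Omega$. Thus $T$ is one-to-one on $V$ for small $r$. Under the hypothesis of (iii), $S$ is also definite on $V$.

*Step 4: interlacing.* Since $12/25>1/4$, (4.5) and (4.6) give $\tau_k|x_k|=o(|x_{k+1}|)$. Hence

$$x_{k+1}=(\Pi_k^TS_kz_k,0)+o(|x_{k+1}|).$$

By (4.1), $x_{k+2}=o(|x_{k+1}|)$. After a shift of the index, Lemma 2.2 therefore applies with $\omega_k=S_kz_k$. It gives $x_{k+1}=o(|z_k|)$. From (4.8),

$$\lambda_{k+1}=Tz_k+o(|z_k|),\qquad|\lambda_{k+1}|\asymp|z_k|. \tag{4.12}$$

Also $z_k=o(|x_k|)$, by (2.3) and the relation $w_k=-\sigma_k+O(|x_{k+1}|)$. This proves (i).

*Step 5: the identity.* The vector $w_k$ differs from both $t_k$ and $-\sigma_k$ by $O(|x_{k+1}|)=o(|z_k|)$. In addition, $v_k^Tv_{k+1}=O(\tau_k|x_k|^2)$. By (4.8), each of $x_k^Tx_{k+1}$ and $-\sigma_k^Tt_{k+1}$ therefore equals

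$$z_k^TSz_k+o(|z_k|^2)+O(\tau_k|x_k|^2). \tag{4.13}$$

Since $\Pi_{k+1}\sigma_k=0$, (4.8) also gives $\sigma_k^Tt_{k+2}=O(\tau_k|x_k|^2)$. So $\sigma_k^T\sigma_{k+1}$ has the form (4.13) as well.

By (4.6), $\tau_k|x_k|^2=o(|x_k|^{9/4})$. Comparison with (4.7) shows that $|x_k|^{9/4}$ is bounded by a multiple of $|z_k|^2$ for large $k$. The last term in (4.13) is thus $o(|z_k|^2)$.

Let $L:\mathbb R^m\to V$ be a left inverse of $T$ on $V$. By (4.12), assertion (ii) holds with $W=L^TSL$. If $S$ is definite on $V$, then (4.12) and (4.13) give (iii). $\square$

# 5 Problems with Two Degrees of Freedom

When $d=2$ we can verify (4.4) and compute the rates. The condition $n\le2m+1$ is then automatic.

We call a regular pair *strongly regular* if $\bar F_2\ne0$, $\bar x_2\ne0$, and the vectors $\bar u_1,\bar u_2$ are neither parallel nor orthogonal. These are again rational conditions, and the example from Lemma 3.1 satisfies them. The strongly regular pairs therefore form an open set of full measure.

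**Theorem 5.1** *Let (1.1) satisfy A1–A3 with $n-m=2$, and let $\Omega$ be a compact set of strongly regular pairs. There is an $r_0>0$ such that, whenever $(\xi,B_0)\in\Omega$ and $0<r\le r_0$, condition (4.4) and all three conclusions of Theorem 4.1 hold. Moreover, for some $\gamma\in(0,\frac12]$ depending on the starting data,*

$$\frac{|e_{k+1}|}{|e_k|}\asymp\gamma^k,\qquad|\mu_{k+1}|\asymp\big(|e_k|\,|e_{k+1}|\big)^{1/2},\qquad\frac{|e_k|}{|\mu_k|}\asymp\gamma^{k/2}. \tag{5.1}$$

*Proof.* For $k\ge2$, let $p_k\in\mathbb R^2$ be a unit vector orthogonal to $u_{k-1}$. Let $\theta_k\in[0,\pi/2]$ be the angle between the lines spanned by $u_{k-1}$ and $u_k$. Put

$$\psi_k=\log\tan\theta_k,\qquad\varphi_k=p_k^TF_kp_k,\qquad\tau_k=|x_{k-2}|^{3/4}.$$

Define $g_k$ by $\varphi_k=1-1/g_k$ for BFGS and by $\varphi_k=g_k-1$ for DFP. By Lemma 4.1, $g_k\in[c,C]$. Hence $|\varphi_k|$, $|g_k-1|$ and $|\log g_k|$ are uniformly comparable. For small $r$, strong regularity gives $|\psi_2|\le C$ and $|\varphi_2|\ge c$.

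Fix a large number $\Psi$, to be chosen below, and put $\alpha=1/(2+2e^{2\Psi})$. If $|\psi_j|\le\Psi$, then $\sin^2\theta_j$ and $\cos^2\theta_j$ are at least $2\alpha$. Let $\delta_j=\alpha^{-j}\tau_j$. By (4.1),

$$\delta_j\le C_\Psi\,r^{3/4}2^{-j}. \tag{5.2}$$

We show by induction on $k$ that, for small $r$,

$$|\psi_j|\le\Psi,\qquad|\varphi_j|\ge\alpha^{j-2}|\varphi_2|,\qquad|x_j|\ge|x_{j-1}|^{5/4}\qquad(2\le j\le k). \tag{5.3}$$

For $k=2$ this follows from strong regularity. Assume (5.3), and let $2\le j\le k$. The constants in (5.4)–(5.6) may depend on $\Psi$.

We have $\rho_{j-1}+\rho_j\le C\tau_j$. Lemma 4.2 therefore gives

$$F_j=\varphi_jp_jp_j^T+O(\tau_j),\qquad G_j=I+(g_j-1)p_jp_j^T+O(\tau_j),$$

and hence

$$t_{j+1}=-(g_j-1)(p_j^T\sigma_j)p_j+O(\tau_j|x_j|).$$

Since $|p_j^T\sigma_j|=|\sigma_j|\sin\theta_j$, the direction of $t_{j+1}$ is within $O(\delta_j)$ of $\pm p_j$, and

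$$c|\varphi_j|\,|x_j|\le|x_{j+1}|\le C|\varphi_j|\,|x_j|. \tag{5.4}$$

By (4.1), $\alpha^{-j}|x_j|^{1/4}\le C_\Psi r^{1/4}$. Thus (5.4) implies $|x_{j+1}|\ge|x_j|^{5/4}$ for small $r$. In particular, $\rho_{j+1}\le C\tau_j$.

The update formula for $F_j$ gives

$$\varphi_{j+1}=\varphi_j\cos^2\theta_j\,\big(1+O(\delta_j)\big). \tag{5.5}$$

For small $r$ it follows that $|\varphi_{j+1}|\ge\alpha|\varphi_j|$.

Next, apply Lemma 4.2 to write $\sigma_{j+1}=-G_{j+1}^{-1}t_{j+1}+O(\tau_j|x_{j+1}|)$. Up to errors $O(\delta_j)$, the components of $\sigma_{j+1}/|t_{j+1}|$ along $u_j$ and $p_{j+1}$ have moduli $\sin\theta_j$ and $\cos\theta_j/g_{j+1}$. Therefore

$$\psi_{j+1}=-\psi_j-\log g_{j+1}+O(\delta_j). \tag{5.6}$$

By (5.2), we can take $r$ so small that the error terms in (5.5), and those in (5.6), have absolute values summing to at most $1/2$. Then (5.6) gives $\tan\theta_j\tan\theta_{j+1}\ge1/(2g_{j+1})$. By the Cauchy–Schwarz inequality,

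$$\cos\theta_j\cos\theta_{j+1}\le\frac1{1+\tan\theta_j\tan\theta_{j+1}}\le q<1,$$

where $q$ does not depend on $\Psi$. Now (5.5) yields

$$|\varphi_{j+1}|\le2|\varphi_2|\,q^{j-2}. \tag{5.7}$$

Hence $\sum_{j=2}^k|\log g_{j+1}|\le C_0$, with $C_0$ independent of $\Psi$ and $k$. By (5.6), $|\psi_{k+1}|\le|\psi_2|+C_0+1$. We choose $\Psi$ above this last bound, uniformly on $\Omega$, and then choose $r_0$. This closes the induction.

By (5.3) and (5.4), and by strong regularity when $k=1$,

$$|\langle s_k,s_{k+1}\rangle|\ge c|x_k|\,|x_{k+1}|\ge c'\alpha^k|s_k|^2.$$

Here the normal components contribute only $O(\rho_k\rho_{k+1}|x_k||x_{k+1}|)$. For small $r$, (4.1) shows that the right side exceeds $|s_k|^{9/4}$. So (4.4) holds. The nonzero matrix $\bar F_2$ is definite on the line $\bar u_1^\perp$, so all of Theorem 4.1 applies.

Finally, (5.2), (5.6) and (5.7) show that $(-1)^k\psi_k$ converges geometrically. Thus $\theta_{2k}\to\theta$ and $\theta_{2k+1}\to\pi/2-\theta$ geometrically, for some $\theta\in(0,\pi/2)$. By (5.5),

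$$|\varphi_k|\asymp\gamma^k,\qquad\gamma=\sin\theta\cos\theta\le\tfrac12.$$

Together with (5.4), this gives the first relation in (5.1).

Since $x_k/|x_k|+s_k/|s_k|\to0$ and $\cos\theta_k$ is bounded away from zero, $|\langle e_k,e_{k+1}\rangle|\asymp|e_k||e_{k+1}|$. Theorem 4.1(iii) now gives the second relation. The third follows from the first two. $\square$

# 6 Summary and Concluding Remarks

In the three settings considered here, it is hypothesis (1.5) that describes the BFGS and DFP methods. Hypothesis (1.4) fails for almost all feasible starting data on every strictly convex quadratic program with at least two degrees of freedom. It also fails on an open set of starting data for every problem satisfying A1–A3 with $n-m=2$. For such a problem and almost every $B_0$, Theorem 5.1 covers a set of starting points of density one at $x_*$. From those points the multiplier loses, on average, at least half a binary digit per iteration relative to the variable.

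In these settings the lag also forces the multiplier to converge $q$-superlinearly. Its accuracy can nevertheless be improved at little cost. The gradients at $x_k$ are already needed to form $y_{k-1}$. By Proposition 2.1(iii), the least-squares estimate computed from them is better than $\lambda_k$ by an unbounded factor.

Our nonlinear results are less complete than those for quadratic programs. For $n-m\ge3$ we have not proved that (4.4) holds on a set of starting data of positive measure, so Theorem 4.1 is conditional there. We have not tried to optimize the exponent $9/4$. Nonlinear problems with $n>2m+1$ are not covered, because the multiplier then has too few components to determine $z_k$. All of our results assume unit steps and a positive definite $A_*$.
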